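# Weighted directed networks with an instance-optimal differentially private bi-degree partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-degree partition of a directed network is the multiset of its (out-degree, in-degree) pairs, that is, the bi-degree sequence without node labels. Private releases of undirected degree partitions rely on sorting, which has no analogue for pairs. We determine how accurately the bi-degree partition of a weighted network can be released under $\epsilon$-edge differential privacy with $\epsilon\le1$. The error is governed by a facility location cost of the degree pairs. One polynomial-time mechanism is optimal, up to a constant factor, on a neighborhood of every network. The minimax total error is of order $m^{2/3}(\epsilon^{-1}\log(e/\epsilon))^{1/3}$ for large networks with $m$ edges, and $k\epsilon^{-1}\log\log(e^e/\epsilon)$ for those with $k$ distinct degree pairs. In the weighted $p_0$ model on $n$ nodes, the minimax rate for the joint distribution of the node parameters is $n^{-1/2}+(n^2\epsilon)^{-1/3}$. When $n^{-2}\ll\epsilon\ll n^{-1/2}$, no estimator based on the Laplace-perturbed bi-degree sequence attains this rate.

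## 1 Introduction

Many questions about a directed network concern the population of nodes, and not any particular node. One may ask whether active senders tend to be popular receivers, or how unequal the degrees are. Such questions depend only on the *bi-degree partition*, the multiset of pairs (out-degree, in-degree). Its counterpart in the $p_0$ model [Yan, Leng and Zhu (2016)] and the weighted $p_0$ model [Zhang et al. (2016)] is the joint empirical distribution of the two node parameters.

When edges are sensitive, degrees are often released under differential privacy [Dwork et al. (2006)]. Karwa and Slavković (2016) studied inference from a noisy degree sequence, and Yan (2021) treated directed networks. Wang et al. (2020) added discrete Laplace noise to the bi-degree sequence of a weighted network and obtained consistent, asymptotically normal estimators. Minimax bounds for private estimation in $\beta$-models were given by Mandal and Nandy (2026). These inference results concern labeled parameters. For the partition, discarding the labels of the noisy bi-degree sequence gives a total error $O(n/\epsilon)$.

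Much more is known for undirected networks. Hay et al. (2009) perturbed the sorted degrees and applied isotonic regression. With $k$ distinct degrees, the squared error is $O(k\epsilon^{-2}\log^3n)$ [Hay et al. (2010)]. Following Blocki et al. (2016), Suresh (2019) and Manurangsi (2022) found the minimax $\ell_1$ error $(m\epsilon^{-1}\log(1/\epsilon))^{1/2}$ for integer partitions of size at most $m$ and small $\epsilon$. The optimal algorithms use sorted or cumulative counts, which turn the transportation distance on a line into an $\ell_1$ distance. In the plane there is no such representation, even with bounded distortion [Naor and Schechtman (2007)].

For point sets in higher dimension, Epasto et al. (2023) studied clustering and Imola et al. (2024) studied frequency estimation, both with privacy against small displacements. Feldman et al. (2024) gave a planar Wasserstein estimator that is instance optimal up to polylogarithmic factors, under the different requirement that any point may be replaced arbitrarily.

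In this paper we ask how much accuracy is gained when the labels in the release of Wang et al. (2020) are not needed. We know of no earlier treatment of this question. We give an error bound for each network and a matching lower bound on a neighborhood of that network, with no logarithmic gap. The upper bound rests on a statistic that covers all scales of the plane at once and has bounded sensitivity. The lower bound has to account for the fact that out-degrees cannot be changed without changing in-degrees.

Section 2 fixes the notation. Section 3 presents the mechanism and the theorems. Section 4 gives examples and Section 5 discusses what remains open. All proofs are in Section 6.

## 2 Model and differential privacy

### 2.1 The bi-degree partition and the weighted $p_0$ model

Let $G$ be a directed graph on $n\ge2$ nodes without self-loops. Its weights $a_{i,j}$ lie in $\{0,\dots,q-1\}$, where $q\ge2$ is fixed, and we write $w=q-1$. An edge is an ordered pair with nonzero weight. Put
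$$d_i^+=\sum_{j\ne i}a_{i,j},\qquad d_i^-=\sum_{j\ne i}a_{j,i},\qquad x_i=(d_i^+,d_i^-),\qquad x=x(G)=(x_1,\dots,x_n).$$

On $\mathbb R^2$ we use the maximum norm $\|\cdot\|$. The distance from $y$ to a set $A$ is $\rho(y,A)$, and $D(y,r)$ is the closed ball with center $y$ and radius $r$. The loss between two lists of $n$ points is
$$W(x,y)=\min_{\pi}\sum_{i=1}^n\|x_i-y_{\pi(i)}\|,$$
where $\pi$ ranges over permutations. For a signed measure $\nu$ of total mass zero, let $\|\nu\|_K=\sup\int\phi\,d\nu$ over 1-Lipschitz functions $\phi$. By Kantorovich duality, $W(x,y)=\|\sum_i\delta_{x_i}-\sum_i\delta_{y_i}\|_K$.

The weighted $p_0$ model with parameter $\theta=(\alpha,\beta)$ is
$$\mathbb P_\theta(G)=Z(\theta)^{-1}\exp\Big(\sum_i\alpha_id_i^++\sum_j\beta_jd_j^-\Big).$$
Under it the weights are independent, with $\mathbb P(a_{i,j}=a)\propto e^{a(\alpha_i+\beta_j)}$. We identify $\theta$ by the label-free condition $\sum_j\beta_j=0$, and we also regard $\theta$ as the list of points $(\alpha_i,\beta_i)$.

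### 2.2 Differential privacy

Let $\delta(G,G')$ be the number of weights on which $G$ and $G'$ differ. A mechanism $\mathcal M$ is *$\epsilon$-edge differentially private* if
$$\mathbb P(\mathcal M(G)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(G')\in A)$$
for every event $A$ whenever $\delta(G,G')=1$. We assume $0<\epsilon\le1$ throughout.

Write $\mathrm{Lap}(s)$ and $\mathrm{DLap}(s)$ for the laws on $\mathbb R$ and $\mathbb Z$ with density proportional to $e^{-|u|/s}$. The second has mean absolute value $1/\sinh(1/s)\le s$. The release of Wang et al. (2020), denoted by $z$, adds independent $\mathrm{DLap}(2w/\epsilon)$ noise to the $2n$ degrees.

Let $b$ be the smallest power of two with $b\ge2w/\epsilon$, and put $\ell=1+\log_2b$. Then $b\epsilon<4w$ and $2\le\ell\le b$.

## 3 Main Results

### 3.1 A differentially private bi-degree partition

Let $U$ be the smallest power of two exceeding $(n-1)w$. All degree pairs lie in $\mathbb X=\{0,\dots,U-1\}^2$. A *square* is a set
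$$Q=\{ut,\dots,ut+t-1\}\times\{vt,\dots,vt+t-1\}\subset\mathbb X,$$
where $u,v$ are integers and the side $t=t_Q$ is one of $1,2,4,\dots,U$. The squares form a tree with root $\mathbb X$.

For a list $x\in\mathbb X^n$, let $N(A)=\#\{i:x_i\in A\}$. Call a square *heavy* if $t_Q\le b$ and $t_QN(Q)\ge b$. Let $H$ be the number of heavy squares. The facility location cost at price $f>0$ is
$$F(f)=\min_{\emptyset\ne S\subset\mathbb X}\Big\{f|S|+\sum_i\rho(x_i,S)\Big\}.$$
The error of our release is described by
$$\Phi(x)=\min_{\tau\ge1}\big\{F(\tau b)+e^{-\tau}bH\big\}.$$

The mechanism uses the statistics
$$g_Q=\frac1{t_Q}\sum_i\big(t_Q-\rho(x_i,Q)\big)_+^2,\qquad h_Q(f)=\sqrt{f\max(g_Q,f)},\qquad J=\sum_{Q:\,t_Q\le b}\min\Big\{h_Q\Big(\frac b4\Big)-\frac b4,\ \frac b4\Big\}.$$
It also uses the linear programming relaxation of $F(b)$,
$$L=\min\Big\{b\sum_{s\in\mathbb X}y_s+\sum_{i,s}\|x_i-s\|\,p_{is}:\ \sum_sp_{is}=1,\ \ 0\le p_{is}\le y_s\Big\}.$$
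Put $\kappa=250b$. All noise variables below are independent.

**Stage 1 (price).** Add $\mathrm{Lap}(\kappa)$ noise to $J$ and to $L$, obtaining $\tilde J$ and $\tilde L$. Set
$$\hat\tau=\log\Big(e+\frac{\max(\tilde J,0)}{\max(\tilde L,b)}\Big),\qquad f=3\kappa\hat\tau.$$

**Stage 2 (sites).** A square $Q$ of side $t$ *passes* if $h_Q(f)$ plus $\mathrm{Lap}(\kappa)$ noise is at least $\lambda_t=\max\{2f,\frac12\sqrt{ft}\}$. Starting from the root, form a tree $T$ by repeatedly adding the children that pass.

Scan $T$ in nondecreasing order of side. Select $Q$ if its *halo* $\{y:\rho(y,Q)\le2t_Q\}$ is disjoint from the halos of all squares selected earlier. Let $S$ consist of one corner of each selected square, together with all unit squares of $T$.

**Stage 3 (masses).** For $y\in\mathbb R^2$, let $\Pi(y)$ be a nearest point of $S$ under a fixed rule for ties, and let $\sigma(y)=\min\{\rho(y,S),\kappa\}$. Put
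$$\bar x_i=\Pi\big(x_i+\sigma(x_i)Y_i\big),$$
where $Y_i$ has two independent $\mathrm{Lap}(1)$ coordinates. The points $\bar x_i$ are not released.

Divide the plane around each $s\in S$ into twelve cones of angle $30^\circ$. In each cone that contains another point of $S$, join $s$ to a Euclidean nearest such point. With $E$ the set of joined pairs, form
$$\nu=\sum_i\delta_{\bar x_i}+\sum_{(s,s')\in E}\xi_{ss'}(\delta_s-\delta_{s'}),\qquad \xi_{ss'}\sim\mathrm{DLap}\Big(\frac{100\kappa}{\|s-s'\|}\Big).$$
Output a list $\hat x\in S^n$ that minimizes $\|\nu-\sum_i\delta_{\hat x_i}\|_K$.

**Remark 1.** Several ingredients have precedents. The greedy selection and its analysis follow Mettu and Plaxton (2003) and Bădoiu et al. (2005). A private tree whose privacy cost does not grow with its depth appears in Zhang, Xiao and Xie (2016), for a different neighbor relation. Smoothing a nearest-point map is a device from Lipschitz extension [Johnson et al. (1986)]. The graph $E$ is that of Yao (1982), and noise along the edges of a graph was used by Haney et al. (2015).

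### 3.2 Optimality of the release

Positive constants $c,C$ are absolute in Theorem 1. They may depend on $q$ in Theorems 2 and 3. In running times, real arithmetic and drawing a noise variable have unit cost.

**Theorem 1.** *The mechanism is $\epsilon$-edge differentially private and runs in time polynomial in $n$ and $q$. For every $G$, with $x=x(G)$,*
$$\mathbb E\,W(\hat x,x)\le C\,\Phi(x).$$
*Moreover,*
$$F(b)\le\Phi(x)\le C\min\{b(H+1),\ F(b)\log(e+\ell)\}.\tag{1}$$

**Remark 2.** The output can be turned into a weighted network. A minimum cost flow computation gives a graph $\hat G$ whose bi-degree sequence is closest to $\hat x$ in $\ell_1$. Every relabeling of $G$ is a competitor, so $W(x(\hat G),x)\le3W(\hat x,x)$.

A constant output is private and is exact at one network, so a lower bound must refer to a neighborhood. Define
$$R(G,r)=\inf_{\mathcal M}\ \max_{G':\,\delta(G,G')\le r}\mathbb E\,W\big(\mathcal M(G'),x(G')\big).$$
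The infimum is over all $\epsilon$-edge differentially private mechanisms with values in $(\mathbb R^2)^n$. They may be designed with knowledge of $G$.

**Theorem 2.** *For every $G$ and every $r\ge1$,*
$$R(G,r)\ge c\min\{r,\ b(H+1),\ n^2\}.\tag{2}$$
*Consequently, with $r_G=\min\{\Phi(x(G)),n^2\}$,*
$$c\,r_G\le R(G,r_G)\le\max_{G':\,\delta(G,G')\le r_G}\mathbb E\,W\big(\hat x(G'),x(G')\big)\le C\,r_G.$$

The same mechanism attains the following minimax rates without knowing $m$ or $k$.

**Theorem 3.** *(i) Let $m\ge4b\ell$. On networks with at most $m$ edges,*
$$\mathbb E\,W(\hat x,x)\le C\,m^{2/3}\Big(\frac{\log(e/\epsilon)}{\epsilon}\Big)^{1/3}.$$
*If $n^3\ge bm^2$, the minimax risk over these networks is of this order.*

*(ii) On networks with at most $k$ distinct degree pairs,*
$$\mathbb E\,W(\hat x,x)\le C\,\frac k\epsilon\,\log\log\frac{e^e}{\epsilon}.$$
*If $k\ge4$ and $n\ge n_0(k,\epsilon,q)$, the minimax risk over these networks is of this order.*

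**Remark 3.** Neither upper bound depends on $n$. Since $F(b)\le kb$ in part (ii), the lower bound there shows that $\Phi$ cannot be replaced by $F(b)$ in Theorem 1, for any mechanism.

### 3.3 Estimation in the weighted $p_0$ model

Fix $B>0$ and let $\Theta=\{\theta\in[-B,B]^{2n}:\sum_j\beta_j=0\}$. Write the released points, in any order, as $\hat x_i=(\hat x_i^+,\hat x_i^-)$. Let $\tilde\theta$ maximize the concave function
$$\sum_i(\alpha_i\hat x_i^++\beta_i\hat x_i^-)-\log Z(\theta)\quad\text{over }[-B,B]^{2n}.\tag{3}$$
Subtract the mean of the $\tilde\beta_j$ from each $\tilde\beta_j$ and add it to each $\tilde\alpha_i$. Call the result $\hat\theta$. Constants may now depend on $q$ and $B$.

**Theorem 4.** *Let $n\ge4$ and $n^{-2}\le\epsilon\le1$.*

*(i) With the infimum taken over $\epsilon$-edge differentially private estimators,*
$$\inf_{\check\theta}\sup_{\theta\in\Theta}\frac1n\mathbb E_\theta W(\check\theta,\theta)\asymp n^{-1/2}+(n^2\epsilon)^{-1/3},$$
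*and $\hat\theta$ attains this rate.*

*(ii) Let $\theta\in\Theta$ and $0<s\le2$. Suppose that for every $u\in(0,1]$ the points $(\alpha_i,\beta_i)$ can be covered by $Mu^{-s}$ balls of radius $u$. Then*
$$\frac1n\mathbb E_\theta W(\hat\theta,\theta)\le C_{M,s}\big\{n^{-1/2}+(n^2\epsilon)^{-1/(1+s)}\big\}.$$

*(iii) Every estimator $\check\theta$ based only on the noisy bi-degree sequence $z$ satisfies*
$$\sup_{\theta\in\Theta}\frac1n\mathbb E_\theta W(\check\theta,\theta)\ge c\min\big\{1,\ (n^3\epsilon^2)^{-1/4}\big\}.$$

**Remark 4.** A single $\alpha_i$ affects only $n-1$ weights, so it cannot be estimated consistently when $n\epsilon$ is bounded. By part (i), the joint distribution of the parameters can be estimated consistently whenever $n^2\epsilon\to\infty$.

## 4 Examples

We illustrate the theorems by calculation; no simulations were run.

If $d_i^+=d_i^-$ for all $i$, the degree pairs lie on a line. The count in Section 6.4 then gives an error $O\big((m\epsilon^{-1}\log(e/\epsilon))^{1/2}\big)$ for $m\ge4b\ell$. The mechanism thus attains the one-dimensional rate of Suresh (2019) without being told that the network is balanced.

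Wang et al. (2020) simulate equally spaced parameters with $\alpha_i=\beta_i$. When their range is bounded, Theorem 4(ii) applies with $s=1$ after recentering. Table 1 lists the resulting orders.

**Table 1.** Orders of the risk $n^{-1}\mathbb E\,W$ for the parameter distribution.

| | $\epsilon=n^{-1/2}$ | $\epsilon=n^{-1}$ | $\epsilon=n^{-3/2}$ |
|---|---|---|---|
| Any estimator based on $z$: lower bound over $\Theta$ | $n^{-1/2}$ | $n^{-1/4}$ | $1$ |
| $\hat\theta$: minimax rate over $\Theta$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/6}$ |
| $\hat\theta$: upper bound for parameters on a line | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ |

## 5 Discussion

The Laplace release of the labeled bi-degree sequence has an error of about $1/\epsilon$ per node. Without labels, the error is about $1/\epsilon$ per site needed to summarize the degree pairs, plus their distances to those sites. This description is accurate up to a factor $\log\log(e^e/\epsilon)$, which cannot be removed in general.

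Three questions remain. Our constants are large and were not optimized, so a practical version would need tuning. The lower bounds treat $q$ as fixed, and we have not determined the optimal error for growing $q$ or large $\epsilon$. Finally, Theorem 4(iii) shows that $z$ is suboptimal, but we do not claim that it gives the exact rate for estimators based on $z$.

## 6 Proofs

### 6.1 Preliminaries

A *unit move* replaces one point of a list in $\mathbb X^n$ by a point of $\mathbb X$ at distance one. Changing one weight of $G$ amounts to at most $2w$ unit moves. A unit move changes $F(f)$ and $L$ by at most one.

The function $F$ is nondecreasing, $F(f)\ge f$, and $F(uf)\le uF(f)$ for $u\ge1$. We use one result from optimization: the integrality gap of the standard relaxation of metric facility location is at most three [Jain and Vazirani (2001)]. In our notation,
$$L\le F(b)\le3L.\tag{4}$$

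The *neighbors* of a square are the at most nine squares of the same side that equal it or are adjacent to it. They contain every $x_i$ that contributes to $g_Q$. For $y\in\mathbb R^2$, let $r_f(y)$ be the least $r>0$ with $rN(D(y,r))\ge f$.

#### 6.1.1 Sensitivity over all scales

**Lemma 1.** *For every $f>0$, a unit move changes the vector $(h_Q(f))_Q$ by at most $107$ in $\ell_1$. In particular, it changes $J$ by at most $107$.*

*Proof.* Move the point, say $x_1$, along a segment at unit speed. Each $h_Q$ is Lipschitz in time. At almost every time its derivative is zero if $g_Q\le f$, and otherwise
$$|h_Q'|\le u_Q\sqrt{f/g_Q},\qquad\text{where }u_Q=\big(1-\rho(x_1,Q)/t_Q\big)_+.$$
At most nine squares of each side have $u_Q>0$. Fix such a square, of side $t$, and put $r=r_f(x_1)$.

All points contributing to $g_Q$ lie in $D(x_1,3t)$. If $3t<r$, then $g_Q\le tN(D(x_1,3t))<f$, and so $h_Q'=0$.

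Now let $t\ge r/3$ and $g_Q>f$. If $u_Q\le2r/t$, then $|h_Q'|\le u_Q\le\sqrt{u_Q}\le2\sqrt{r/t}$. If $u_Q>2r/t$, each of the at least $f/r$ points $x_i\in D(x_1,r)$ has $t-\rho(x_i,Q)\ge tu_Q/2$. Then $g_Q\ge ftu_Q^2/(4r)$, and again $|h_Q'|\le2\sqrt{r/t}$.

Summing over the powers of two $t\ge r/3$ gives
$$\sum_Q|h_Q'|\le\frac{18\sqrt3}{1-2^{-1/2}}<107.\qquad\square$$

#### 6.1.2 Heavy squares and facility location

**Lemma 2.** *Suppose that $t_jN(A_j)\ge f$ for $j=1,\dots,K$, and that the sets $\{y\in\mathbb X:\rho(y,A_j)<t_j\}$ are disjoint. Then $Kf\le F(f)$.*

*Proof.* For each $j$, a set $S$ either has a site in the $j$th of these sets, or is at distance at least $t_j$ from every point of $A_j$. Either case costs at least $f$, and no cost is counted twice. $\square$

**Lemma 3.** *For all $x,x'\in\mathbb X^n$, with $F,H,J$ evaluated at $x$:*

*(a) $F(b)\le9b(H+1)$ and $bH\le9\ell F(b)$.*

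*(b) $bH/4\le J\le Cb(H+1)$.*

*(c) $F(\tau^*b)\le2\Phi(x)$, where $\tau^*=\log(e+bH/F(b))$.*

*(d) $\Phi(x')\le C\{\Phi(x)+W(x,x')\}$.*

*Proof.* (a) If $nU<b$, a single site gives $F(b)\le2b$. Otherwise each $x_i$ lies in a heavy square of side $\min(b,U)$. Place a site in every heavy square, and assign $x_i$ to the smallest heavy square $Q$ containing it. This costs nothing if $t_Q=1$. If $t_Q>1$, the assigned points lie in children of $Q$ that are not heavy. There are fewer than $8b/t_Q$ of them, and they cost at most $8b$ in all. This proves the first inequality.

For the second, split the heavy squares of a given side into nine classes according to $(u,v)$ modulo 3. Apply Lemma 2 to each class. There are at most $\ell$ possible sides.

(b) A heavy square has $g_Q\ge b$, so it contributes $b/4$ to $J$. Conversely, suppose that a square of side $t\le b$ contributes to $J$. Then $g_Q>b/4$, so some neighbor $Q'$ has $tN(Q')>b/36$. The square of side $\min(64t,b,U)$ containing $Q'$ is heavy or is the root. Each square arises in this way a bounded number of times.

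(c) If $\tau\ge\tau^*/2$, then $F(\tau^*b)\le2F(\tau b)$. If $1\le\tau<\tau^*/2$, then $\tau^*>2$ and
$$e^{-\tau}bH\ge e^{-\tau^*/2}(e^{\tau^*}-e)F(b)\ge\tfrac12\tau^*F(b)\ge\tfrac12F(\tau^*b).$$

(d) After relabeling, $x'$ is reached from $x$ by $W=W(x,x')$ unit moves. These increase $F(\tau b)$ by at most $W$. By (b) and Lemma 1, $bH(x')\le C(bH+b+W)$. Use the $\tau$ that is optimal for $x$, and note that $b\le\Phi(x)$. $\square$

The lower bound in (1) is immediate. The upper bounds follow from Lemma 3(a) on taking $\tau=1$ and $\tau=\log(e+\ell)$.

### 6.2 Proofs for Theorem 1

We analyze the three stages in turn.

**Lemma 4.** *$\mathbb E\{F(\hat\tau b)+e^{-\hat\tau}bH\}\le C\Phi(x)$.*

*Proof.* Let $X=1+(|\tilde J-J|+|\tilde L-L|)/b$, so that $\mathbb EX^2\le C$. By (4) and $F(b)\ge b$, the quantity $\max(\tilde L,b)$ is within a factor $3X$ of $F(b)$. By Lemma 3(b), $\max(\tilde J,0)+b$ is within a factor $CX$ of $b(H+1)$.

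The denominators in the definitions of $\hat\tau$ and $\tau^*$ are at least $b$. Adding $b$ to the numerators therefore changes $e^{\hat\tau}$ and $e^{\tau^*}$ by factors of at most two. Hence $|\hat\tau-\tau^*|\le\log(CX^2)$, and
$$F(\hat\tau b)+e^{-\hat\tau}bH\le\{1+\log(CX^2)\}F(\tau^*b)+CX^2F(b).$$
Take expectations and apply Lemma 3(c). $\square$

**Lemma 5.** *Conditionally on $\hat\tau=\tau$,*
$$\mathbb E\Big\{b|S|+\sum_i\rho(x_i,S)\Big\}\le C\{F(\tau b)+e^{-\tau}bH\}.$$

*Proof.* Here $f=750\tau b$, so $F(f)\le750F(\tau b)$.

*Number of sites.* Call $Q$ *supported* if $g_Q>f$. In that case $A_Q=\{y\in\mathbb X:\rho(y,Q)<t_Q\}$ satisfies $t_QN(A_Q)>f$. Selected squares have disjoint halos, so by Lemma 2 at most $F(f)/f$ of them are supported. Lemma 2 gives the same bound for the number of supported unit squares.

An unsupported square has $h_Q=f$. If its side is $t$, it passes with probability
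$$p_t=\tfrac12e^{-(\lambda_t-f)/\kappa}\le\tfrac12\exp\big(-\max\{3\tau,\ \sqrt{ft}/(4\kappa)\}\big)\le\min\big\{\tfrac18,\ e^{-\tau-c\sqrt{t/b}}\big\}.$$
Every unsupported square other than the root has a nearest proper ancestor $P$ that is supported or is the root. If it is $j$ generations below $P$, it belongs to $T$ with probability at most $p_{t_P/2}\,8^{1-j}$. There are at most $4^j$ such squares. The expected number of unsupported non-root squares in $T$ is therefore at most $8\sum_Pp_{t_P/2}$.

A supported square of side $t$ has a neighbor $Q'$ with $tN(Q')>f/9\ge b$. If $t\le b$, this neighbor is heavy. If $t>b$, it is occupied and so contains a heavy square of side $b$. Thus there are at most $9H$ supported squares with side at most $b$, and at most $9H$ of each larger side. It follows that $\sum_Pp_{t_P/2}\le Ce^{-\tau}(H+1)$, and
$$\mathbb E|S|\le1+2F(f)/f+Ce^{-\tau}(H+1).$$

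*Distances to the sites.* Suppose that $x_i\in Q\in T$. The halo of $Q$ meets that of a selected square of no larger side, so $\rho(x_i,S)\le6t_Q$. If $t_Q=1$, then $\rho(x_i,S)=0$. Let $Q_i(t)$ be the square of side $t$ containing $x_i$. Considering the smallest square of $T$ that contains $x_i$ gives
$$\mathbb E\rho(x_i,S)\le12\sum_tt\,\mathbb P\big(Q_i(t)\text{ does not pass}\big).$$

Put $r_i=r_{32f}(x_i)$. For $t\ge2r_i$ and $Q=Q_i(t)$,
$$g_Q\ge\frac t4N(D(x_i,r_i))\ge\frac{8ft}{r_i}\ge16f.$$
Also $g_Q\ge t$, because $x_i\in Q$. Hence $h_Q\ge2\lambda_t$, and $Q$ fails to pass with probability at most $e^{-h_Q/(2\kappa)}\le e^{-\sqrt{t/r_i}}$. Splitting the sum at $2r_i$ gives $\mathbb E\rho(x_i,S)\le Cr_i$. This holds also when $r_i<1$.

Finally, take an optimal set of sites for $F(f)$. Suppose that one site serves $n'$ points, at distances $\rho_i$ with mean $\bar\rho$. At least half of these points are within $2\bar\rho$ of the site. Each of the $n'$ points therefore has $r_i\le\rho_i+2\bar\rho+64f/n'$. Summing gives $\sum_ir_i\le64F(f)$. $\square$

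**Lemma 6.** *Fix $S$. A unit move changes the probability of each value of $\nu$ by a factor at most $e^{2/\kappa}$. Moreover,*
$$\mathbb E\,W(\hat x,x)\le C\Big\{b|S|+\sum_i\rho(x_i,S)\Big\}.$$

*Proof.* For all $y,v\in\mathbb R^2$,
$$\|\Pi(v)-y\|\le\rho(v,S)+\|v-y\|\le\rho(y,S)+2\|v-y\|.\tag{5}$$
Thus $\mathbb E\|\bar x_i-x_i\|\le C\rho(x_i,S)$. Since $\bar x$ competes in the definition of $\hat x$,
$$W(\hat x,\bar x)\le2\sum_{(s,s')\in E}|\xi_{ss'}|\,\|s-s'\|.$$
The right side has mean at most $200\kappa|E|$, and $|E|\le12|S|$. This proves the error bound.

We turn to privacy. Let $s\ne s'$ be sites, and let $u$ be the point joined to $s$ in the cone containing $s'$. In the Euclidean norm,
$$|u-s'|\le|s-s'|-(1-2\sin15^\circ)|s-u|\le|s-s'|-0.48\,|s-u|.$$
Iterating gives a path in $E$ from $s$ to $s'$ of Euclidean length at most $|s-s'|/0.48$. Its length in the maximum norm is at most $3\|s-s'\|$.

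Suppose that the moved point is $x_1$. Fix an integer signed measure $\nu_0$ on $S$ of total mass $n$, and let $\psi(s)=\mathbb P(\nu=\nu_0\mid\bar x_1=s)>0$. Moving $\bar x_1$ across a pair in $E$ is offset by changing the corresponding $\xi$ by one. Hence
$$|\log\psi(s)-\log\psi(s')|\le\frac{3\|s-s'\|}{100\kappa}.\tag{6}$$

When $x_1=y$, the probability of $\nu_0$ is $\Psi(y)=\mathbb E\,\psi(\Pi(y+\sigma(y)Y))$. Move $y$ at unit speed between two adjacent lattice points. The function $\Psi$ is continuous on this segment, and $\sigma>0$ in its interior. Let $\Gamma$ be the $\ell_1$ norm of $Y$, which has the gamma law with shape 2.

At almost every time, the logarithmic derivative of the density of $y+\sigma Y$ is
$$\zeta=\frac{(\Gamma-2)\sigma'+\langle\operatorname{sign}Y,\,y'\rangle}{\sigma}.$$
It satisfies $\mathbb E\zeta=0$ and $|\zeta|\le(4+\Gamma)/\sigma$, and $\Psi'=\mathbb E[\psi(\Pi(y+\sigma Y))\,\zeta]$.

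Where $\sigma=\kappa$, we have $\sigma'=0$ almost everywhere. There $|\zeta|\le2/\kappa$, and so $|\Psi'|/\Psi\le2/\kappa$.

Elsewhere $\sigma=\rho(y,S)<\kappa$. Write $\psi(\Pi(y+\sigma Y))=\psi(\Pi(y))e^V$. By (5) and (6), $|V|\le\eta(1+\Gamma)$, where $\eta=0.06\,\sigma/\kappa\le0.06$. In particular $\mathbb Ee^V\ge e^{-3\eta}$. Therefore
$$\frac{|\Psi'|}{\Psi}=\frac{|\mathbb E[(e^V-1)\zeta]|}{\mathbb Ee^V}\le\frac\eta\sigma\,e^{4\eta}\,\mathbb E\big[(1+\Gamma)(4+\Gamma)e^{\eta\Gamma}\big]\le\frac{0.06}{\kappa}\cdot\frac{20e^{4\eta}}{(1-\eta)^4}<\frac2\kappa.$$
Integrating along the segment completes the proof. $\square$

*Proof of Theorem 1.* By Lemmas 1 and 6, the privacy losses of a unit move in the three stages are at most $108/\kappa$, $107/\kappa$ and $2/\kappa$. By adaptive composition, the total loss is less than $1/b$. Changing one weight therefore has loss at most $2w/b\le\epsilon$.

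The error bound follows from Lemmas 4, 5 and 6.

There are $O(U^2)$ squares, and $L$ is the value of a linear program of polynomial size. The final minimization is a minimum cost flow problem with integer supplies, so an integer solution can be found in polynomial time. $\square$

### 6.3 Proofs for Theorem 2

The upper bound follows from Theorem 1, Lemma 3(d) and the trivial bound $W\le nU$. In view of (1), it remains to prove (2). We use Assouad's method [for private versions, see Acharya et al. (2021)].

**Step 1: a two-point bound.** At least half of the weights of $G$ can be changed by one in a common direction. Change $j=\lfloor\min\{r,b,n(n-1)/2\}\rfloor$ of them to obtain $G'$. The total out-degrees differ by $j$, so $W(x(G),x(G'))\ge j$.

The two output laws are within a factor $e^{4w}$ of each other, so the two risks sum to at least $e^{-4w}j$. Thus $R(G,r)\ge c\min\{r,b,n^2\}$. We may now assume that $H$ and $r/b$ exceed a large constant depending on $q$.

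**Step 2: separated squares.** Put $p=e^{-20w}$ and $A=50/p$. Let $\Lambda$ be the smallest power of two with $\Lambda\ge4A$. Discard the heavy squares of side larger than $U/\Lambda$; there are at most $\Lambda^2$ of them.

Classify the others by $\log_2t$ modulo $\log_2\Lambda$ and by $(u,v)$ modulo $\Lambda$. The largest class $\mathcal Q$ has at least $cH$ members. In this class, unequal sides differ by a factor at least $\Lambda$, and squares of equal side $t$ have centers at least $\Lambda t$ apart.

Let $Q\in\mathcal Q$ have side $t$ and center $o=(o_1,o_2)$. Its two *candidate shifts* are $\Delta=2t$ and $\Delta=5t$ if $o_1\le(n-1)w/2$, and the negatives of these otherwise. Since $t\le U/\Lambda$, either shift keeps the out-degree of any node in $Q$ within $[0,(n-1)w]$. To each candidate associate the function
$$\phi(y)=\Big(t-\max\big\{|y_1-o_1-\Delta|,\ |y_2-o_2|/A\big\}\Big)_+$$
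and the open rectangle $\{\phi>0\}$. The function vanishes on $Q$ and is at least $t/2$ on $Q+(\Delta,0)$. The two rectangles are at distance $t$ from each other. Both lie in the ball $D_Q=D(o,At)$, as does $Q$.

**Step 3: disjoint rectangles.** Call $Q$ *good* if one of its rectangles avoids $D_{Q'}$ for every $Q'\in\mathcal Q$ of smaller side. We claim that at least half of the squares in $\mathcal Q$ are good.

Insert the balls $D_Q$ in nondecreasing order of side, and follow the connected components of their union. We show by induction that all components have diameter at most $3At$ once side $t$ has been completed. Before side $t$ is started, the components have diameter at most $3At/\Lambda<t$. None of them can meet two balls belonging to side $t$. The new components therefore have diameter at most $2At+2t\le3At$.

If $Q$ is not good, its two rectangles meet different components, because those components have diameter less than $t$. Inserting $D_Q$ then lowers the number of components by at least one. Any insertion raises that number by at most one, and the final number is positive. This proves the claim.

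Take $K\ge c\min\{H,r/b\}$ good squares $Q_1,\dots,Q_K$, with $5bK\le r$. For $Q_a$, of side $t_a$, let $\Delta_a$ and $\phi_a$ correspond to a rectangle that witnesses goodness. These $K$ rectangles are pairwise disjoint. Hence the map $y\mapsto(\phi_a(y))_a$ into $\ell_1$ is 1-Lipschitz, and it is $(1/A)$-Lipschitz in the second coordinate. For a list $y$, write $\phi_a[y]=\sum_i\phi_a(y_i)$. Then
$$W(y,y')\ge\sum_a\big|\phi_a[y]-\phi_a[y']\big|.\tag{7}$$

**Step 4: a cube of networks.** We choose disjoint sets $I_a\subset\{i:x_i\in Q_a\}$ of sizes $\lceil b/(2t_a)\rceil$, treating the squares in nonincreasing order of side. This is possible because $Q_a$ contains at least $b/t_a$ nodes, of which larger squares have used at most $\sum_{j\ge1}b/(\Lambda^jt_a)\le b/(2t_a)$. Put $m_a=t_a|I_a|$, so that $b/2\le m_a\le b$.

For each $i\in I_a$, fix a way of changing $d_i^+$ by $\Delta_a$ through $|\Delta_a|$ unit changes in row $i$ of the adjacency matrix. For $\omega\in\{0,1\}^K$, make these changes for all $a$ with $\omega_a=1$. Call the resulting graph $G^\omega$ and its list $x^\omega$.

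Different values of $a$ use different rows, and each alters at most $5m_a\le5b$ weights. Thus $\delta(G,G^\omega)\le r$. Flipping one bit changes output probabilities by a factor at most $e^{5b\epsilon}\le1/p$.

Let $\gamma_a=\sum_{i\in I_a}\phi_a(x_i+(\Delta_a,0))\ge m_a/2$. We claim that
$$\sum_a\big|\phi_a[x^\omega]-\phi_a[x]-\omega_a\gamma_a\big|\le\Big(\frac1\Lambda+\frac5A\Big)\sum_am_a.\tag{8}$$
To see this, first shift only the out-degrees. A shifted node of $I_a$ arrives in rectangle $a$, and these arrivals account for $\gamma_a$. The node starts in $Q_a$, so any rectangle it leaves belongs to a square of smaller side. Its departure therefore contributes at most $t_a/\Lambda$.

Next shift the in-degrees. They move by at most $5\sum_am_a$ in total, which contributes at most $(5/A)\sum_am_a$. This proves (8).

**Step 5: conclusion.** Let $\omega$ be uniform and let $y=\mathcal M(G^\omega)$. Given the other bits, each of the two output laws for $\omega_a$ dominates $p$ times the other. Hence
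$$\mathbb E\big|\phi_a[y]-\phi_a[x]-\omega_a\gamma_a\big|\ge p\gamma_a/2\ge pm_a/4.$$
Combining this with (7) and (8) gives
$$\mathbb E\,W(y,x^\omega)\ge\Big(\frac p4-\frac6A\Big)\sum_am_a\ge\frac{pKb}{16}\ge c\min\{r,bH\}.\qquad\square$$

### 6.4 Proofs for Theorem 3

*Proof of (i).* Put $j=\lfloor(m/(4b\ell))^{1/3}\rfloor\ge1$. The asserted rate is of order $b\ell j^2$.

Give every node one unit of divisible mass. Going from large squares to small ones, allocate to each heavy $Q$ a mass $b/(2t_Q)$ from the nodes in $Q$. This is possible because its ancestors have taken less than $b/(2t_Q)$ in total.

Let $j_Q=\max(u,v)$, so that every point of $Q$ has norm at least $j_Qt_Q$. The allocation gives
$$\frac b2\sum_{Q\text{ heavy}}j_Q\le\sum_i\|x_i\|\le2wm.$$
At most $\ell j^2$ heavy squares have $j_Q<j$. Therefore
$$H\le\ell j^2+\frac{4wm}{bj}\le C\ell j^2,$$
and Theorem 1 gives the upper bound. If all points lie on the diagonal, the first term becomes $\ell j$. Taking $j=\lfloor(m/(b\ell))^{1/2}\rfloor$ then gives the bound stated in Section 4.

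For the lower bound we use many scales, as Manurangsi (2022) did on the line. For each power of two $t\le b$ and each $(u,v)\in\{1,\dots,j\}^2$, create $b/t$ nodes with degree pair $(ut,vt)$. Realize these degrees by edges of weight one to and from a common pool of $bj$ further nodes. Leave all other nodes isolated.

This uses at most $3bj^2\le n$ non-isolated nodes and at most $2b\ell j^3\le m/2$ edges. It gives $H\ge\ell j^2$. Apply (2) with $r=b\ell j^2$, which is at most $\min\{m/4,n^2\}$. Every network within distance $r$ has at most $m$ edges, so the minimax risk is at least $cb\ell j^2$. $\square$

*Proof of (ii).* The upper bound follows from (1) and $F(b)\le kb$.

For the lower bound, let $\tau$ be the largest power of two not exceeding $\max\{1,(\log\ell)/(8w)\}$. Put $f=\tau b$ and $K=\lfloor k/2\rfloor-1$. For $a=1,\dots,K$, form a group of $f$ nodes, each pointing to $4af$ leaves of its own. All edges have weight one.

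For each group choose $t_a\in\{1,2,4,\dots,f\}$. Attach $f$ additional leaves to that group, $t_a$ of them to each of $f/t_a$ nodes. Leave all remaining nodes isolated. The network has at most $2K+2\le k$ distinct degree pairs.

Consider two choices $t$ and $t'$. If $t_a<t_a'$, then for every integer $s\in(4af+t_a,\,4af+t_a']$ the numbers of nodes with out-degree at least $s$ differ by $f/t_a'$. The transportation distance between the out-degree lists is the sum of such differences over all $s$. Hence
$$W(x^t,x^{t'})\ge\frac f2\,\#\{a:t_a\ne t_a'\}.$$

Choose the $t_a$ independently and uniformly, and decode the output to a nearest $x^{\hat t}$. Changing one $t_a$ alters at most $2f$ weights. Given the output and the other coordinates, the posterior probabilities of the at least $\ell$ values of $t_a$ are thus within a factor $e^{2f\epsilon}\le\max\{e^{8w},\ell\}$ of one another.

It follows that $\mathbb P(\hat t_a\ne t_a)\ge c$ for each $a$. By the triangle inequality the risk is at least $cKf/4$, which is of the asserted order. $\square$

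### 6.5 Proofs for Theorem 4

Let $\mu(\theta)=\nabla\log Z(\theta)\in\mathbb R^{2n}$ be the expected bi-degree sequence.

**Lemma 7.** *Let $n\ge4$, and compute $\hat\theta$ as in Section 3.3 from an arbitrary $y\in\mathbb R^{2n}$ in place of $\hat x$. Then for every $\theta\in\Theta$,*
$$\|\hat\theta-\theta\|_1\le\frac Cn\,\|y-\mu(\theta)\|_1.$$

*Proof.* Write $\tilde\theta-\theta=(u,v)$ and $\Delta=\mu(\tilde\theta)-\mu(\theta)$. The derivative of the mean of a weight with respect to $\alpha_i+\beta_j$ is its variance. By the mean value theorem there are $\gamma_{ij}\in[c,C]$ such that, for all $s,s'\in\mathbb R^n$,
$$\langle(s,s'),\Delta\rangle=\sum_{i\ne j}\gamma_{ij}(s_i+s_j')(u_i+v_j).\tag{9}$$

Let $\zeta=y-\mu(\tilde\theta)$. Optimality in (3) implies that $\tilde\theta_k=B$ when $\zeta_k>0$ and $\tilde\theta_k=-B$ when $\zeta_k<0$. So some $(s,s')\in\{-1,1\}^{2n}$ agrees weakly in sign with both $\zeta$ and $(u,v)$. For this choice every term of (9) is nonnegative. Hence
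$$\|\zeta\|_1=\langle(s,s'),\,y-\mu(\theta)-\Delta\rangle\le\|y-\mu(\theta)\|_1,$$
and so $\|\Delta\|_1\le2\|y-\mu(\theta)\|_1$.

Let $v_0$ be a median of the $v_j$. Now take $s_i=\operatorname{sign}(u_i+v_0)$ and $s_j'=\operatorname{sign}(v_j-v_0)$. Resolve zeros to $\pm1$ so that each sign occurs at least $\lfloor n/2\rfloor$ times in $s'$. Then (9) gives
$$\|\Delta\|_1\ge c\,(\lfloor n/2\rfloor-1)\sum_i|u_i+v_0|.$$
The $j$th in-degree coordinate of $\Delta$ is $\Delta_j^-=\sum_{i\ne j}\gamma_{ij}(u_i+v_j)$, so
$$c(n-1)|v_j-v_0|\le|\Delta_j^-|+C\sum_i|u_i+v_0|.$$
Summing over $j$ yields $\|(u+v_0,\,v-v_0)\|_1\le C\|\Delta\|_1/n$.

Finally, $\hat\theta-\theta=(u+\bar v,\,v-\bar v)$, where $\bar v$ is the mean of the $v_j$. Since $n|\bar v-v_0|\le\sum_j|v_j-v_0|$, the lemma follows. $\square$

*Proof of the upper bounds.* Relabeling the nodes commutes with $\mu$ and preserves $\Theta$. Applying Lemma 7 to the best relabeling of $\theta$ gives
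$$W(\hat\theta,\theta)\le\frac Cn\,W(\hat x,\mu(\theta)).$$

Let $x'\in\mathbb X^n$ be $\mu(\theta)$ rounded to integers. Each degree has variance at most $w^2n$, so $\mathbb E\,W(x,x')\le Cn^{3/2}$. Theorem 1 and Lemma 3(d) now give
$$\frac1n\mathbb E\,W(\hat\theta,\theta)\le C\Big\{n^{-1/2}+\frac{b\,(H(x')+1)}{n^2}\Big\}.\tag{10}$$

For fixed $\theta$, the expected degree pair of node $i$ is a $Cn$-Lipschitz function of $(\alpha_i,\beta_i)$, and this function is the same for all $i$. Under the covering condition, $x'$ therefore occupies at most $CM(U/t)^s$ squares of side $t$. Also, at most $nt/b$ squares of side $t$ are heavy. Summing two geometric series gives
$$H(x')\le\sum_t\min\{CM(U/t)^s,\ nt/b\}\le C_{M,s}\,(n^2\epsilon)^{s/(1+s)}.$$
Substitution in (10) proves (ii). Every $\theta\in\Theta$ satisfies the covering condition with $s=2$ and $M$ depending only on $B$. This proves the upper bound in (i). $\square$

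*Proof of the lower bounds.* Let $k$ be an integer with $1\le k\le\sqrt{n/2}$. Put $h=B/k$ and $n'=\lfloor n/(2k^2)\rfloor$. For each $(u,v)\in\{1,\dots,k\}^2$, place a group of $n'$ nodes at $(\alpha,\beta)=((u-1)h,\,vh)$. Place the remaining nodes at $(-B,\beta_0)$, with $\beta_0\in[-B,0]$ chosen so that $\sum_j\beta_j=0$.

Let $0<\eta\le1/2$. For $\omega\in\{0,1\}^{k^2}$, define $\theta^\omega\in\Theta$ by adding $\eta h$ to $\alpha$ in each group whose bit is one. Distinct locations are at least $\eta h$ apart, so
$$W(\theta^\omega,\theta^{\omega'})\ge\eta hn'\,\|\omega-\omega'\|_1.$$
By Assouad's lemma, the normalized risk is at least $c\eta/k$, provided that flipping any one bit changes the law of the observation by at most $1/2$ in total variation. We check this condition in three ways.

(a) A flip changes the natural parameters of at most $n'n$ weights, each by $\eta h$. The Kullback–Leibler divergence between the two laws of $G$ is at most $Cn'n\eta^2h^2\le C\eta^2n^2/k^4$.

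(b) Couple the two graphs independently across weights, so that each affected weight differs with probability at most $p=C\eta/k$ and all other weights agree. One differing weight changes the law of a private output by at most $1-e^{-\epsilon}\le\epsilon$ in total variation. The two output laws therefore differ by at most $\epsilon n'np\le C\eta\epsilon n^2/k^3$.

(c) If the log-likelihood ratio of two laws is bounded in absolute value by $u$, their divergence is at most $\min\{u,u(e^u-1)\}\le2u^2$. Let $d$ and $d'$ be the bi-degree sequences under the coupling in (b). By joint convexity, the divergence between the two laws of $z$ is at most
$$\epsilon^2\,\mathbb E\|d-d'\|_2^2\le C\epsilon^2\big\{n'(np+n^2p^2)+n(n'p+n'^2p^2)\big\}\le C\eta\epsilon^2n^3/k^4.$$

For (i), take $k=\lfloor\min\{\sqrt{n/2},\,(n^2\epsilon)^{1/3}\}\rfloor$. Use (a) and Pinsker's inequality if the first term is the minimum, and (b) otherwise.

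For (iii), take $k=\max\{1,\lfloor\min\{\sqrt{n/2},\,(n^3\epsilon^2)^{1/4}\}\rfloor\}$, and use (a) or (c) in the same way.

In each case a sufficiently small constant $\eta$ makes the total variation at most $1/2$. The resulting bound $c/k$ gives the assertion. $\square$
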